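# Tower-type lower bounds for a smoothing Levenberg–Marquardt method for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Hao proposed a smoothing Levenberg–Marquardt method for complementarity problems. It uses a family of functions joining the Fischer–Burmeister function ($\theta=0$) to the CHKS function ($\theta=1$), and it converges quadratically at nonsingular solutions. We ask what remains when nonsingularity is weakened to an error bound at an isolated solution. For $\theta<1$ and a Lipschitz Jacobian, convergence to such a solution is R-linear. For $\theta=1$ we construct a linear complementarity problem in seven variables, with a $P_0$-matrix, a unique solution and a global error bound, on which the error after $k$ iterations is at least $c\,\eta^{\log^*k}$. Here $\eta\in(0,1)$ is a constant of the method and $\log^*$ is the iterated logarithm. The bound holds in exact arithmetic, for almost every starting point in an open set, and for all rational updates of the smoothing parameter that obey the method's rules, including its Jacobian consistency requirement. We assume two inequalities between the constants of the method, which the published values satisfy. If the consistency requirement is dropped and the smoothing parameter is taken as large as allowed, the worst-case rate is a power of $k$, which we determine exactly.

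**Keywords:** Complementarity problems, Smoothing method, Jacobian consistency, Error bound, Iteration complexity

**MSC:** 90C33, 65K05, 90C60

## 1 Introduction

Given a continuously differentiable map $F:\Re^n\to\Re^n$, the nonlinear complementarity problem asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Smoothing methods rewrite (1.1) as a nonsmooth equation $\Phi(x)=0$ and approximate $\Phi$ by smooth maps $\Phi_\tau$. Chen, Qi and Sun [2] obtained superlinear convergence through *Jacobian consistency*: each new $\tau$ is taken so small that $\Phi_\tau'$ is close to a generalized Jacobian of $\Phi$ at the current point. Kanzow and Pieper [3] extended the approach to general complementarity problems. Zhu and Hao [1] combined this rule with Levenberg–Marquardt steps, so that singular Jacobians are allowed, and with a family of smoothing functions indexed by $\theta\in[0,1]$. Their large-scale tests use $\theta=1$. Their rate theorem [1, Theorem 4.3] still assumes nonsingularity at the solution.

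It is natural to try to weaken this assumption to an error bound. For smooth equations an error bound gives quadratic convergence of the Levenberg–Marquardt method [4, 5]. For constrained methods applied to complementarity systems, piecewise error bounds suffice [6]. Ueda and Yamashita [7] proved a complexity bound polynomial in the reciprocal of the tolerance for a nonsmooth Levenberg–Marquardt method, and Dai et al. [8] proved polynomial complexity of a path-following smoothing method for symmetric cone programming.

The closest negative results known to us concern the gradient method on nonsmooth functions. It can zigzag into a kink under exact line search (Wolfe [9]) and under Armijo–Wolfe line search (Asl and Overton [10]). We borrow the idea of a steep valley from these works. They involve no smoothing parameter, whereas our bounds come from the way the zigzag feeds back into that parameter.

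We obtain the following results. The lower bounds assume condition (4.1) on the constants of the method, which the values used in [1] satisfy.

- For $\theta=1$ and a fixed $7\times7$ $P_0$-matrix problem with a unique solution and a global error bound, the error is at least $c\,\eta^{\log^*k}$. This holds for almost every starting point in an open set when the updated smoothing parameters are rational. The iteration count is therefore at least a tower of exponentials whose height is proportional to the number of correct digits. A tower bound also holds for nearby $P$-matrices, where the hypothesis of [1, Theorem 4.3] is satisfied (Theorem 5.1).
- For $\theta=1$ and a $4\times4$ problem, convergence is slower than every power of $k$, for every starting point in an open set and all admissible real smoothing parameters (Theorem 4.1).
- Suppose $F'$ is locally Lipschitz and the iterates converge to an isolated solution with an error bound. Then every $\theta<1$ gives an R-linear rate. For $\theta=1$, dropping Jacobian consistency and taking the largest allowed $\tau$ gives a power rate, and its exponent is optimal (Theorems 3.1 and 4.1).

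We know of no earlier lower bound for a Jacobian smoothing method that is superpolynomial in the reciprocal of the tolerance.

Norms are Euclidean or spectral. The set $\partial_C\Phi(x)$ consists of the matrices whose $i$th row lies in the Clarke subdifferential [11] of $\Phi_i$ at $x$. A $P_0$-matrix ($P$-matrix) has nonnegative (positive) principal minors. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. We put $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$ and $\log^*k=\min\{j:\operatorname{tow}(j)\ge k\}$.

Section 2 collects properties of the smoothing function. Section 3 states the algorithm and proves the upper bounds. Sections 4 and 5 prove the lower bounds.

## 2 Properties of the smoothing function

For $\theta\in[0,1]$ let
$$\varphi_\theta(\tau,a,b)=a+b-R,\qquad R=\sqrt{a^2+b^2-2\theta ab+2\tau^2}.$$
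Let $\Phi_\tau(x)$ have components $\varphi_\theta(\tau,x_i,F_i(x))$. Put $\Phi=\Phi_0$, $\Psi_\tau=\frac12\|\Phi_\tau\|^2$ and $\kappa=\sqrt{2n}$. We also write
$$\omega=\sqrt2\,\tau,\qquad r(s)=\sqrt{s^2+\omega^2},$$
so that $\varphi_1(\tau,a,b)=a+b-r(a-b)$.

**Lemma 2.1.** *Let $\tau>0$ and $\tau'\ge0$.*

*(i) $\|\Phi_\tau(x)-\Phi_{\tau'}(x)\|\le\kappa|\tau-\tau'|$.*

*(ii) $\partial_a\varphi_\theta,\ \partial_b\varphi_\theta\in(0,2)$, and $\varphi_\theta=a\,\partial_a\varphi_\theta+b\,\partial_b\varphi_\theta-2\tau^2/R$.*

*(iii) The Hessian of $\varphi_\theta$ in $(a,b)$ has norm at most $2/R$. If $\theta<1$, then $|\varphi_\theta|\le C_\theta R$.*

*(iv) Let $F(x)=Mx$. If $M$ is a $P_0$-matrix, then $\Phi_\tau'(x)$ is nonsingular. If $M$ is a $P$-matrix and $\theta=1$, its inverse is bounded uniformly in $x$ and $\tau$.*

*Proof.* Parts (i)–(iii) follow by differentiation and from $R^2\ge(1-\theta)(a^2+b^2)+2\tau^2$. For (iv), write $\Phi_\tau'=D_a+D_bM$ with positive diagonal matrices $D_a,D_b$. Its determinant is a combination, with positive weights, of all principal minors of $M$, including the empty minor $1$. For $\theta=1$ we have $D_a+D_b=2I$, so the weights sum to $2^n$. □

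For $\theta=1$, Jacobian consistency forces $\tau$ below every nonzero *gap* $\Delta_i=x_i-F_i(x)$.

**Lemma 2.2.** *Let $\theta=1$ and $F(x)=Mx$, where no row of $I-M$ vanishes. Then*
$$\operatorname{dist}(\Phi_\tau'(x),\partial_C\Phi(x))\asymp\max\Big\{\frac{\omega^2}{\Delta_i^2+\omega^2}:\ \Delta_i\neq0\Big\},$$
*where an empty maximum is $0$. The constants depend only on $n$ and the row norms of $I-M$.*

*Proof.* Row $i$ of $\Phi_\tau'$ is $\nabla(x_i+F_i)-(\Delta_i/r(\Delta_i))\nabla\Delta_i$. If $\Delta_i=0$, it belongs to $\partial\Phi_i(x)$. Otherwise $\partial\Phi_i(x)$ is a single point, whose distance from this row is
$$\|\nabla\Delta_i\|\,\frac{\omega^2}{r(\Delta_i)\,(r(\Delta_i)+|\Delta_i|)}.\qquad\square$$

The next lemma will show that backtracking always jumps across a smoothed kink and cannot land too close to it.

**Lemma 2.3.** *Let $\rho,\sigma\in(0,1)$ satisfy $\nu:=2\rho(1-\sigma)-1>0$. Let $\varepsilon>0$ satisfy $\varepsilon^2\le\min\{\nu/32,\sigma/4\}$, and let $s\ge\sqrt\nu\,\varepsilon\omega>0$. Put $t=s/r(s)$, $g=\varepsilon^2/t$ and, for $h>0$,*
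$$S(h)=\frac{r(s)-r(s-h)}{h}=\frac{2s-h}{r(s)+r(s-h)}.$$
*Then $t^2\ge\nu\varepsilon^2/2$ and $\varepsilon^2\le g\le1/4$. Moreover:*

*(i) if $S(h)\ge\sigma t-g$, then $h-s\le\max\{(1-\sigma/2)s,\,3\omega\}$;*

*(ii) if $S(h/\rho)\le\sigma t-g/2$, then $h-s\ge\sqrt\nu\,\varepsilon\omega$.*

*Proof.* We have $1\ge t^2\ge\nu\varepsilon^2/(1+\nu\varepsilon^2)\ge\nu\varepsilon^2/2$. Hence $\varepsilon^4\le g^2\le2\varepsilon^2/\nu\le1/16$.

(i) We may assume $s':=h-s>0$. The hypothesis says that
$$s'-s\le(r(s)+r(s'))(g-\sigma t).$$
If $s\ge\omega$, then $t^2\ge1/2$ and $g\le2\varepsilon^2t\le\sigma t/2$, so $s'-s\le-\sigma s/2$. If $s<\omega$, then $s'-s\le(3\omega+s')/4$, so $s'\le3\omega$.

(ii) Put $H=h/\rho$ and $r=r(s)$. The hypothesis says that $2s-H\le(r+r(s-H))(\sigma t-g/2)$. We claim that
$$H\ge2(1-\sigma)s+gr/2 .$$
If $\sigma t\le g/2$, then $2s-H\le\sigma s-gr/2$, which suffices. If $\sigma t>g/2$, then $gr/2<\sigma s$, so the claim holds when $H\ge2s$. In the remaining case $r(s-H)\le r$, and so $2s-H\le2\sigma s-gr$. This proves the claim. Since $gr\ge\varepsilon^2\omega^2/s$ and $\rho>1/2$,
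$$h-s\ge\nu s+\frac{\rho\varepsilon^2\omega^2}{2s}\ge\sqrt{2\rho\nu}\,\varepsilon\omega\ge\sqrt\nu\,\varepsilon\omega.\qquad\square$$

## 3 The algorithm and upper bounds

**Algorithm 3.1** (Zhu and Hao [1]).

**Step 0** Choose $x^0$, constants $\alpha,\sigma,\eta,\rho,\gamma\in(0,1)$ and $\delta>0$. Put $\beta_0=\|\Phi(x^0)\|$, $\tau_0=\alpha\beta_0/(2\kappa)$ and $k=0$.

**Step 1** With $J=\Phi_{\tau_k}'(x^k)$ and $\mu_k=\|\Phi_{\tau_k}(x^k)\|$, solve $(J^TJ+\mu_kI)d^k=-J^T\Phi_{\tau_k}(x^k)$. Take $d^k=0$ if $\mu_k=0$.

**Step 2** If $\|\Phi_{\tau_k}(x^k+d^k)\|\le\gamma\mu_k$, put $\lambda_k=1$ (a fast step).

**Step 3** Otherwise let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with
$$\Psi_{\tau_k}(x^k+\lambda d^k)-\Psi_{\tau_k}(x^k)\le\sigma\lambda\nabla\Psi_{\tau_k}(x^k)^Td^k. \tag{3.1}$$

**Step 4** Put $x^{k+1}=x^k+\lambda_kd^k$. Stop if $\Phi(x^{k+1})=0$.

**Step 5** If $\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\tau_k}(x^{k+1})\|\}$, put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and choose $\tau_{k+1}$ with
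$$0<\tau_{k+1}\le\min\{(\alpha\beta_{k+1}/(2\kappa))^2,\ \tau_k/2\}, \tag{H}$$
$$\operatorname{dist}\big(\Phi_{\tau_{k+1}}'(x^{k+1}),\partial_C\Phi(x^{k+1})\big)\le\delta\beta_{k+1}. \tag{C}$$
Otherwise keep $\beta$ and $\tau$. Increase $k$ and return to Step 1.

**Remark 3.1.** Condition (C) is inequality (3.8) of [1], which is used in the proof of quadratic convergence there. In [1] it is imposed through a threshold $\overline\tau$, whose printed formula takes maxima over an index set that is usually empty. We therefore use the property that the threshold is meant to guarantee. Theorem 4.1(i) uses only (H), so it holds under any reading of $\overline\tau$.

The stopping test in [1] is $\nabla\Psi_0=0$. Our examples are homogeneous, so $\nabla\Psi_0(x)^Tx=\|\Phi(x)\|^2$ and the two tests agree wherever the gradient exists.

A *run* is a sequence generated with (H) imposed in Step 5. It is *consistent* if (C) is imposed too. Let $k_0=0$, and let $k_1<k_2<\cdots$ be the indices $k+1$ at which Step 5 makes an update. *Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$. We put
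$$N_j=k_{j+1}-k_j,\qquad b_j=\beta_{k_j},\qquad \omega_j=\sqrt2\,\tau_{k_j}.$$
In Step 1, the singular value decomposition gives
$$\|(J^TJ+\mu I)^{-1}J^T\|\le\frac1{2\sqrt\mu},\qquad\|d\|\le\min\Big\{\frac{\sqrt\mu}2,\|J\|\Big\},\qquad-\mu^2\le\nabla\Psi_\tau^Td\le0. \tag{3.2}$$

By Lemma 2.1(i), the quantity $\mu_k+\kappa\tau_k$ is nonincreasing and bounds $\|\Phi(x^k)\|$. In particular, all runs are bounded for the unsolvable problem $F(x)=-1-x$. So the assertion of [1, Theorem 4.2] that all accumulation points are solutions needs a further hypothesis. We prove the case we need by the standard argument (cf. [2]).

**Proposition 3.1.** *Let $F(x)=Mx$, where $M$ is a $P_0$-matrix and $0$ is the only solution of (1.1). Then $\|\Phi(x)\|\asymp\|x\|$ on $\Re^n$, and every infinite run converges to $0$.*

*Proof.* The first claim follows from positive homogeneity, and it shows that runs are bounded. Suppose some stage $j$ is infinite. The test in Step 5 then keeps failing, so $\mu_k\ge(1-\alpha)\eta b_j$ for $k>k_j$. By Lemma 2.1(iv) and compactness, $\|\nabla\Psi_\tau(x^k)\|$ and $\lambda_k$ are bounded away from zero. Each step then lowers $\Psi_\tau$ by a fixed amount, which is impossible.

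Hence $\tau_k\to0$. Since $b_{j+1}\le\max\{\eta b_j,\kappa\tau_{k_j}/\alpha\}$, we get $b_j\to0$. Therefore $\mu_k+\kappa\tau_k\to0$. □

From now on let
$$p=\max\Big\{2,\ \frac{\ln2}{\ln(1/\eta)}\Big\}.$$

**Theorem 3.1.** *Let an infinite run converge to a solution $x^*$. Suppose that near $x^*$ the Jacobian $F'$ is Lipschitz and $\|x-x^*\|\le C\|\Phi(x)\|$.*

*(i) If $\theta<1$, the convergence is R-linear.*

*(ii) If $\theta=1$ and each updated $\tau$ equals the upper bound in (H), then $\|x^k-x^*\|=O(k^{-1/(p-1)})$.*

*(iii) If all matrices in $\partial_C\Phi(x^*)$ are nonsingular, the convergence is quadratic, whether or not the run is consistent.*

*Proof.* Since $\Phi(x^k)\to0$, there are infinitely many stages. Let $k$ lie in a late stage $j$, and put $e=x^k-x^*$. We have $\tau=O(b_j^2)$, $\|\Phi(x^k)\|>\eta b_j$ and $\mu_k\le b_j+\kappa\tau$. Thus $\mu_k\asymp\|e\|\asymp b_j$ and $b_{j+1}\le\eta b_j$. Moreover,
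$$\Phi_\tau(x^k)-Je=O(b_j^2). \tag{3.3}$$
For rows with $x_i^*=F_i(x^*)=0$, this follows from Lemma 2.1(ii). The other rows have Lipschitz derivatives in $(\tau,x)$ near $(0,x^*)$, so Taylor's formula applies.

By (3.3), $\nabla\Psi_\tau(x^k)^Te\ge cb_j^2$. Hence $\|\nabla\Psi_\tau(x^k)\|\ge cb_j$ and $-\nabla\Psi_\tau(x^k)^Td^k\ge cb_j^2$. By (3.2) and (3.3), $\|d^k\|\le\|e\|+O(b_j^{3/2})=O(b_j)$.

By Lemma 2.1(iii), $\nabla\Psi_\tau$ has Lipschitz constant $O(K_j)$ on $[x^k,x^k+d^k]$, where $K_j=1$ for $\theta<1$ and $K_j=b_j/\omega_j$ for $\theta=1$. So $\lambda_k\ge c/K_j$, and every step, fast or not, lowers $\Psi_\tau$ by at least $cb_j^2/K_j$. It follows that $N_j=O(K_j)$, which proves (i).

In (ii), the inequalities $\eta^p\le1/2$ and $p\ge2$ give $\omega_j\ge cb_j^p$ by induction. Hence $N_j=O(b_j^{1-p})$. Summing a geometric series gives $k_{j+1}=O(b_j^{1-p})$, which proves (ii).

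For (iii), the pair $(\partial_a\varphi_\theta,\partial_b\varphi_\theta)$ always lies in the Clarke subdifferential of the concave function $\varphi_\theta(0,\cdot,\cdot)$ at the origin. By the chain rule [11, Theorem 2.3.10], $\operatorname{dist}(J,\partial_C\Phi(x^*))\to0$. So $J^{-1}$ is bounded for large $k$, and
$$e+d^k=(J^TJ+\mu_kI)^{-1}\big(\mu_ke-J^T(\Phi_\tau(x^k)-Je)\big)=O(\|e\|^2).$$
The fast step is therefore accepted for large $k$. □

The idea of replacing Jacobian consistency by a joint estimate in $(\tau,x)$, as in (3.3), is due to Qi, Sun and Zhou [12].

## 4 Slow convergence in four variables

In this section and the next, $\theta=1$ and
$$\nu:=2\rho(1-\sigma)-1>0,\qquad\frac{\alpha}{2-\alpha}<\sqrt{1-2\sigma}. \tag{4.1}$$
The first inequality implies $\sigma<1/2$. Fix an integer $L\ge1$ with
$$\varepsilon^2:=\frac7{2L^2+3}\le\min\{\nu/32,\ \sigma/4\}.$$
The values $\alpha=0.95$, $\sigma=0.01$, $\rho=0.8$ of [1] satisfy (4.1) and allow $L=40$.

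For $\xi\in[0,1]$ define
$$A_\xi=\begin{pmatrix}2&1&0&0\\4&2+\xi&1&0\\4&2&1+\xi&0\\3L&L&0&1\end{pmatrix},\qquad Q=\frac13\begin{pmatrix}1&-2&2\\2&2&1\\-2&1&2\end{pmatrix},\qquad M_\xi=\begin{pmatrix}A_\xi&0\\0&Q\end{pmatrix}.$$
We treat together the problems $F(x)=Mx$ with $M=A_0$ ($n=4$) and $M=M_\xi$ ($n=7$).

The leading $3\times3$ block of $A_\xi$ has a positive diagonal, principal $2\times2$ minors $2\xi$, $2+2\xi$, $3\xi+\xi^2$, and determinant $2\xi+2\xi^2$. The symmetric part of $Q$ is positive definite. Thus $M$ is a $P_0$-matrix, and it is a $P$-matrix if $\xi>0$. Also $x^TMx>0$ for $0\ne x\ge0$. So $0$ is the only solution and Proposition 3.1 applies.

We use the linear coordinates
$$m=-3x_1-x_2,\quad s=-x_1-x_2,\quad y_1=4x_1+2x_2+x_3,\quad y_2=3Lx_1+Lx_2+x_4,$$
together with $z=(x_5,x_6,x_7)$, and we put $w=(y_1,y_2,z)$. For $n=4$, omit $z$. Then
$$(x_1,x_2,x_3,x_4)=\Big(\frac{s-m}2,\ \frac{m-3s}2,\ m+s+y_1,\ Lm+y_2\Big).$$
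The first gap is $\Delta_1=s$, and the first component of $\Phi_\tau$ is $-f$, where $f=m+r(s)$. When $y_1=y_2=0$,
$$x_1^2+x_2^2+x_3^2+x_4^2=\tfrac72\,(s^2+m^2/\varepsilon^2). \tag{4.2}$$

Let $\zeta>0$ be a sufficiently small number, and let $\xi\le\zeta$. Unless stated otherwise, constants depend only on $L$ and the constants of the algorithm, and not on $\zeta$, $\xi$ or the run.

**Definition 4.1.** *A pair $(x,\tau)$ is trapped if*
$$0<m\le\zeta^4,\qquad\sqrt\nu\,\varepsilon\omega\le|s|\le\zeta m,\qquad\|w\|\le\zeta m,\qquad0<\omega\le m^2/\eta^2,\qquad\xi\le m^2.$$

The conditions $|s|,\|w\|\le\zeta m$ alone imply $\Delta_2,\Delta_3,\Delta_4\ge m/4$ and
$$\|\Phi(x)\|=m(1+O(\zeta)). \tag{4.3}$$
At a trapped pair, $f$ and $\mu=\|\Phi_\tau(x)\|$ also equal $m(1+O(\zeta))$, and every component of $\Phi_\tau(x)$ except the first is $O(\zeta m)$.

Dots denote the coordinates of the direction $d$ from Step 1. For example, $\dot s=-d_1-d_2$.

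**Lemma 4.1.** *At a trapped pair, with $t=s/r(s)$, we have $\|d\|=O(m)$ and*
$$\dot m=-\frac{\varepsilon^2m}{t^2+\varepsilon^2}+O(\zeta m),\qquad\dot s=-\frac{tm}{t^2+\varepsilon^2}+O(\zeta m),$$
$$\dot w=-w+O(m^{3/2}),\qquad\dot z=-z+O(m\|z\|+\omega).$$

*Proof.* The linear system splits into blocks. Consider the first block. For $i=2,3,4$, the $i$th component of $\Phi_\tau$ is $2F_i+O(\omega^2/m)$, and its gradient is $2\nabla F_i+O(\omega^2/m^2)$. Hence $\Phi_\tau=P+O(m^3)$ and $J=J_0+O(m^2)$, where
$$P=(-f,2y_1,2y_1,2y_2)^T,\qquad J_0d=(-\dot m-t\dot s,\ 2\dot y_1,\ 2\dot y_1,\ 2\dot y_2)^T.$$
The matrix $J_0$ has rank 3 for all $t\in[-1,1]$, so its pseudoinverse is bounded.

Let $d_0$ be the solution of $J_0d_0=-P$ of least norm. Then $d_0=J_0^T\ell$ with $\|\ell\|=O(m)$, and the $y$-coordinates of $d_0$ equal $-y$. If $y=0$, then (4.2) shows that its $(m,s)$-coordinates are $-f\,(\varepsilon^2,t)/(t^2+\varepsilon^2)$. In general they differ from these by $O(\|y\|)$. The identity
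$$(J^TJ+\mu I)(d-d_0)=-J^T(\Phi_\tau+Jd_0+\mu\ell)-\mu(J_0-J)^T\ell$$
and (3.2) give $d-d_0=O(m^{3/2})$.

In the second block, $J^{-1}$ is bounded and $\Phi_\tau=Jz+O(\omega)$, by Lemma 2.1. Hence $z+\dot z=(J^TJ+\mu I)^{-1}(\mu z+O(\omega))=O(m\|z\|+\omega)$. □

**Lemma 4.2.** *At a trapped pair the fast step is rejected. The step length $\lambda$ and the new point $x^+$ satisfy*

*(i) $\sqrt\nu\,\varepsilon\omega\le|s^+|\le\max\{(1-\sigma/2)|s|,\,3\omega\}$;*

*(ii) $\lambda m\asymp m-m^+\asymp|s|$, and in particular $\lambda=O(\zeta)$;*

*(iii) $|s^+|\le\zeta m^+$ and $\|w^+\|\le\zeta m^+$.*

*Proof.* The estimates of Lemma 4.1 are symmetric in the sign of $s$, so let $s>0$. We use the notation of Lemma 2.3. Since $t+g\asymp1$ and
$$\dot m=-\frac{gm}{t+g}+O(\zeta m),\qquad\dot s=-\frac m{t+g}+O(\zeta m),$$
we have $-\dot m\asymp-\dot s\asymp m$. Since $g\le1/4$,
$$f(x+d)\ge m+\dot m+|\dot s|-s\ge(8/5-C\zeta)m>\mu .$$
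So the fast step is rejected.

For $\lambda\in(0,1]$ put $h=\lambda|\dot s|$. Then $f(x+\lambda d)-f(x)=\lambda(\dot m+\dot sS(h))$, and $|S(h)|\le1$. Between $x$ and $x+\lambda d$, each component of $\Phi_\tau$ changes by $O(\lambda m)$. Expanding the squares gives
$$-C\zeta\lambda m^2\le\Psi_\tau(x+\lambda d)-\Psi_\tau(x)-\lambda f\,(\dot m+\dot sS(h))\le C(\zeta+\lambda)\lambda m^2 .$$
Also $\nabla\Psi_\tau^Td=-m^2+O(\zeta m^2)$. Hence the left side of (3.1) minus its right side equals
$$\frac{\lambda m^2}{t+g}\big[\sigma t-(1-\sigma)g-S(h)+e(\lambda)\big],\qquad-C\zeta\le e(\lambda)\le C(\zeta+\lambda). \tag{4.4}$$

Now let $\lambda$ be the accepted step. Since $g\ge\varepsilon^2$ and $\zeta$ is small, (4.4) gives $S(h)\ge\sigma t-g$. Lemma 2.3(i) and $\omega=O(s)$ then give $h=O(s)$, so $\lambda=O(\zeta)<1$. Thus $\lambda/\rho$ was tried and rejected. Since $\sigma<1/2$, (4.4) gives $S(h/\rho)\le\sigma t-g/2$. Both parts of Lemma 2.3 now apply to $-s^+=h-s$. This proves (i) and $h\asymp s$, from which (ii) follows.

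By (ii), $m^+\ge(1-C\zeta)m$. Together with (i) and $\omega=O(\zeta^4m)$, this gives $|s^+|\le\zeta m^+$. Finally, $t^2\ge\nu\varepsilon^2/2$ implies $\dot m\ge-(1-\nu/4)m$. Since $\sqrt m\le\zeta^2$,
$$\|w^+\|\le\zeta m(1-\lambda+C\zeta\lambda)\le\zeta m(1-\lambda+\nu\lambda/4)\le\zeta m^+.\qquad\square$$

The initial value $\tau_0$ is too large for $(x^0,\tau_0)$ to be trapped, so we must show that the trap can be entered. Write
$$z=\Big(u+\frac q2,\ \frac{v-u+q}2,\ \frac{v+u-q}2\Big),\qquad\text{so that}\qquad\|z\|^2=\tfrac32u^2+\tfrac12v^2+\tfrac34q^2. \tag{4.5}$$
Let $V$ be the nonempty open set defined by
$$\zeta^4/2<m<\zeta^4,\qquad\zeta m/2<s<\zeta m,\qquad\|w\|<\zeta m,$$
and, if $n=7$, also by $u<-\zeta m/2$, $|v|<|u|$ and $|q|<\zeta m|u|$.

**Lemma 4.3.** *There are an open ball $U$ and a number $\xi_0>0$ such that, for $\xi\le\xi_0$, every run starting in $U$ has $x^1\in V$ and $k_1=1$. The map $x^0\mapsto x^1$ is a local diffeomorphism on $U$.*

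*Proof.* Let $\xi=0$. Let $d(x)$ be the first direction computed from the starting point $x$, with $d(0)=0$. By (3.2), $d$ is continuous and bounded. By Brouwer's theorem, $T(x)=x+d(x)$ maps onto $\Re^n$.

The map $T$ is locally Lipschitz away from $0$ and smooth off the hyperplanes $\Delta_i=0$. By Sard's theorem we can choose $\hat x\in V$ that is neither a critical value nor in the image of these hyperplanes. Take $x$ with $T(x)=\hat x$, and let $\beta,\tau,\mu,J,d$ be the data of the first iteration from $x$.

We show that $\beta\ge c$. Since $\tau$ is proportional to $\|\Phi(x)\|$, the matrix $J$ is positively homogeneous of degree zero in $x$. It is continuous and nonsingular for $x\neq 0$, so $\|J^{-1}\|\le C$. By Lemma 2.1(ii), $\Phi_\tau(x)=Jx-e$, where $e_1\ge c\beta$. By Step 1 and (3.2),
$$J\hat x-e=\Phi_\tau(x)+Jd=-\mu J^{-T}d=O(\beta^{3/2}).$$
But $(J\hat x)_1<0$, because both $\hat x_1$ and $F_1(\hat x)$ are negative. Thus $c\beta\le C\beta^{3/2}$, as required.

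Now $\|\Phi(\hat x)\|\le2\zeta^4$ and $\mu\ge(1-\alpha/2)\beta$. For small $\zeta$, condition (4.1) gives
$$\|\Phi(\hat x)\|<\eta\beta,\qquad\|\Phi_\tau(\hat x)\|\le\alpha\beta/2+2\zeta^4<\sqrt{1-2\sigma}\,\mu .$$
By (3.2), the second inequality implies (3.1) with $\lambda=1$. The first then triggers an update. These strict inequalities, the inclusion $T(x)\in V$, and the nonsingularity of $T'$ persist under small changes of $x$ and $\xi$. □

Let $j^*=\sup\{j:\eta^j\zeta^4/12\ge\sqrt\xi\}$, so that $j^*=\infty$ when $\xi=0$. We decrease $\xi_0$ so that $j^*\ge2$.

**Lemma 4.4.** *Consider a run starting in $U$ and an integer $j$ with $1\le j\le j^*$. Stage $j$ is finite, and $(x^k,\tau_k)$ is trapped with $m_k\asymp b_j$ for $k_j\le k\le k_{j+1}$. Moreover:*

*(i) $N_j\asymp b_j/\omega_j$, and the sum of the $\lambda_k$ over stage $j$ is $\asymp1$;*

*(ii) $|s_k|\asymp\omega_j$ for $k_j+N_j/2\le k\le k_{j+1}$;*

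*(iii) $\eta^jb_1/2\le b_{j+1}\le\eta^jb_1$.*

*Proof.* By (4.3), $\zeta^4/3\le b_1\le2\zeta^4$. By (H), the pair $(x^1,\tau_1)$ is trapped. We argue by induction on $j$.

In stage $j$ we have $\kappa\tau/\alpha<\eta b_j$. So the stage ends exactly when $\|\Phi\|$ first falls to $\eta b_j$ or below. Lemma 4.2 preserves the first three conditions of Definition 4.1, also when $\tau$ is reduced. The fourth follows from (H) and $\eta\beta_k<\|\Phi(x^k)\|\le2m_k$. The fifth holds during the stage because $m_k\ge\eta b_j/2\ge\eta^j\zeta^4/12$.

Each step lowers $m$ by at least $c\omega_j$, so the stage is finite. By (4.3), the total decrease of $m$ is $\asymp b_j$. Lemma 4.2(ii) gives $\sum|s_k|\asymp b_j$ and $\sum\lambda_k\asymp1$ over the stage. By Lemma 4.2(i),
$$c\omega_j\le|s_{k_j+i}|\le\max\{2\zeta b_j(1-\sigma/2)^i,\ 3\omega_j\},\qquad0\le i\le N_j. \tag{4.6}$$
Summing gives $N_j\omega_j\le Cb_j$ and $cb_j\le4\zeta b_j/\sigma+3N_j\omega_j$. This proves (i).

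The function $X\mapsto X(1-\sigma/2)^{cX}$ is bounded on $(0,\infty)$. Applying this with $X=b_j/\omega_j$ in (4.6) proves (ii).

Since $N_j\ge c/b_j$ is large, (ii) applies to the last step of the stage, which therefore has length $O(\omega_j)=O(b_j^2)$. Hence $\eta b_j(1-Cb_j)\le b_{j+1}\le\eta b_j$. As $\sum_{1\le i\le j}b_i=O(\zeta^4)$, this proves (iii). Finally, (iii) gives $\xi\le m^2$ at $k=k_{j+1}$. □

Let $D_j$ be the distance in (C) at the iterate $x^{k_j}$. Apply Lemma 2.2 to the gap $\Delta_1=s$ and use Lemma 4.4(ii). Whenever $D_{j+1}$ is below a fixed constant, we obtain
$$\omega_{j+1}\le C\sqrt{D_{j+1}}\;\omega_j,\qquad1\le j\le j^*. \tag{4.7}$$

**Theorem 4.1.** *Let $\theta=1$, assume (4.1), and let $M=A_0$ or $M=M_0$. Every run starting in $U$ is infinite and converges to $0$. Moreover, for $k\ge1$:*

*(i) $\|x^k\|\ge c\,k^{-1/(p-1)}$.*

*(ii) If $D_j\to0$, however slowly, then $k^a\|x^k\|\to\infty$ for every $a>0$.*

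*(iii) If the run is consistent, then*
$$\|x^k\|\ge c\exp\Big(-2\sqrt{\ln(1/\eta)\ln k}\Big).$$
*For $M=A_0$ this bound is attained up to a constant factor, which may depend on the run, whenever each updated $\tau$ is within a fixed factor of the largest value allowed by (H) and (C).*

*Proof.* Here $\zeta$ is fixed and constants may depend on it. Convergence follows from Lemma 4.4. In stage 1 we have $\|x^k\|\ge c$. For $k$ in stage $j+1\ge2$,
$$\|x^k\|\asymp\eta^j,\qquad k\ge N_j\ge c\,\eta^j/\omega_j .$$

By (H), $\omega_j\le C\min\{2^{-j},\eta^{2j}\}=C\eta^{pj}$. This proves (i). If $D_j\to0$, then (4.7) gives $\omega_{j+1}/\omega_j\to0$, which proves (ii).

In a consistent run, (4.7) gives $\omega_{j+1}\le C\eta^{j/2}\omega_j$. With $\Lambda=\ln(1/\eta)$, it follows that $\ln k\ge\Lambda j^2/4-Cj$. Hence $j\le2\sqrt{(\ln k)/\Lambda}+C$, which is the lower bound in (iii).

For $M=A_0$, all four gaps at $x^{k_{j+1}}$ have modulus at least $c\omega_j$. By Lemma 2.2, the value $\omega=c'\sqrt{b_{j+1}}\,\omega_j$ satisfies (C) for a small constant $c'$. It also satisfies (H), because $\omega_j=O(b_{j+1}^2)$. Nearly largest choices therefore give $\omega_{j+1}\ge c\,\eta^{j/2}\omega_j$. By Lemma 4.4(i), $\ln k\le\ln k_{j+2}\le\Lambda j^2/4+Cj$, which gives the matching upper bound. □

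Part (i) shows that the exponent in Theorem 3.1(ii) cannot be improved.

## 5 Tower-type convergence in seven variables

The block $Q$ is too small along these runs to disturb the line search, but it supplies a second gap. By (4.5),
$$Qz=\Big(u-\frac q2,\ \frac{v+u+q}2,\ \frac{v-u-q}2\Big).$$
Thus $\Delta_5=q$, and the last three components of $\Phi_\tau$ are
$$2u-r(q),\qquad v+q-r(u),\qquad v-q-r(u). \tag{5.1}$$
The reflection $q\mapsto-q$ is an isometry that preserves $\Psi_\tau$, so the iteration leaves the kink $q=0$ invariant. We show that the damping makes this kink exponentially attracting within each stage. Condition (C) then forces an exponentially small $\tau$ in the next stage.

**Lemma 5.1.** *The direction of Step 1 satisfies*
$$\dot q=-Gq,\qquad G=\frac{2+E/r(q)}{2+3\mu/4},\qquad E=\frac\mu4\Big(3\dot u+\frac u{r(u)}\dot v\Big).$$

*Proof.* Put $t_q=q/r(q)$ and $t_u=u/r(u)$. By (4.5) and (5.1), the triple $(\dot u,\dot v,\dot q)$ minimizes
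$$e_1^2+2e_2^2+2(q+\dot q)^2+\mu\big(\tfrac32\dot u^2+\tfrac12\dot v^2+\tfrac34\dot q^2\big),$$
where $e_1=2u-r(q)+2\dot u-t_q\dot q$ and $e_2=v-r(u)+\dot v-t_u\dot u$. The optimality conditions are
$$2e_1-2t_ue_2+\tfrac32\mu\dot u=0,\qquad2e_2+\tfrac12\mu\dot v=0,\qquad-t_qe_1+2(q+\dot q)+\tfrac34\mu\dot q=0 .$$
The first two give $e_1=-E$, and the third gives the formula. □

**Lemma 5.2.** *Let $M=M_\xi$ with $0\le\xi\le\xi_0$. If a consistent run starts in $U$ and has $q_k\ne0$ for all $k\ge1$, then $N_j\ge\operatorname{tow}(j)$ for $2\le j\le j^*$.*

*Proof.* We consider only stages $j\le j^*$. Constants are again independent of $\zeta$. By (H), (C) and (4.7),
$$\omega_1=O(\zeta^8),\qquad\omega_{j+1}\le C\zeta^2\omega_j. \tag{5.2}$$

(1) *The size of $E_k$.* Put $\pi_k=|u_1|\prod_{i=1}^{k-1}(1-\lambda_i)$, and note that $|u_1|\asymp\zeta^5$. By Lemma 4.4(i), $\pi_k$ decreases by at most a constant factor in each stage. So (5.2) gives $\omega_j/\pi_k=O(2^{-j}\zeta^3)$ in stage $j$. By Lemma 4.1, the vectors $\hat z_k=z_k/\pi_k$ satisfy
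$$\|\hat z_{k+1}-\hat z_k\|\le C\lambda_k\big(m_k\|\hat z_k\|+2^{-j}\zeta^3\big).$$
Here $\|\hat z_1\|=O(1)$, and $\sum\lambda_km_k=O(\zeta^4)$ by Lemma 4.2(ii). The discrete Gronwall inequality gives $\hat z_k=\hat z_1+O(\zeta^3)$.

By the definition of $V$, it follows that $u_k=-\pi_k(1+O(\zeta^3))$ and $|v_k|\le\pi_k(1+O(\zeta^3))$. Lemma 4.1 then gives $\dot u_k=\pi_k(1+O(\zeta^3))$ and $|\dot v_k|\le\pi_k(1+O(\zeta^3))$. Therefore, in stage $j$,
$$E_k\asymp a_j:=b_j\pi_{k_j}>0 .$$
We have $a_1\asymp\zeta^9$ and $a_{j+1}\asymp a_j$. With (5.2), this gives
$$\omega_j\le C\zeta a_j\qquad(j\ge2). \tag{5.3}$$

(2) *Contraction of $q$.* By Lemma 5.1,
$$q_{k+1}=\Big(1-\frac{2\lambda_k}{2+3\mu_k/4}\Big)q_k-\frac{\lambda_kE_k}{2+3\mu_k/4}\cdot\frac{q_k}{r(q_k)} .$$
This is a difference of two numbers with the sign of $q_k$. Since $\lambda_k=O(\zeta)$, in stage $j$ we get
$$|q_{k+1}|\le\max\{|q_k|,\ C\zeta a_j\}. \tag{5.4}$$
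The definition of $V$ gives $|q_1|=O(\zeta a_1)$, and hence $|q_{k_2}|=O(\zeta a_2)$.

Let $j\ge2$ and suppose that $|q_{k_j}|=O(\zeta a_j)$. By (5.4), the same bound holds throughout the stage. In the second half of the stage, Lemmas 4.2(ii) and 4.4(ii) give $\lambda_k\asymp\omega_j/b_j$. These step lengths sum to at least a constant, and
$$0<\lambda_kG_k\le\lambda_k(1+E_k/\omega_j)\le C\zeta+C\pi_{k_j}<1 .$$
Put $W(q)=|q|/\omega_j+\ln(|q|/\omega_j)$. For these steps $q_{k+1}=(1-\lambda_kG_k)q_k$ gives
$$W(q_k)-W(q_{k+1})\ge\lambda_kG_k\,\frac{|q_k|+\omega_j}{\omega_j}\ge\frac{\lambda_kE_k}{3\omega_j}.$$
Sum over the second half of the stage and use $W(q)\le2|q|/\omega_j$. We obtain $W(q_{k_{j+1}})\le(C\zeta-c)a_j/\omega_j$. Hence, for a constant $c_1>0$,
$$|q_{k_{j+1}}|\le\omega_j\exp(-c_1a_j/\omega_j). \tag{5.5}$$
In particular, $|q_{k_{j+1}}|\le\omega_j\le C\zeta a_{j+1}$ by (5.3). This constant does not depend on the one in the induction hypothesis, so (5.5) holds for all $2\le j\le j^*$.

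(3) *The recursion.* The gap $q_{k_{j+1}}$ is nonzero. So (C) and Lemma 2.2 give
$$\omega_{j+1}\le C\sqrt{b_{j+1}}\,|q_{k_{j+1}}|\le|q_{k_{j+1}}| .$$
Put $Y_j=c_1a_j/\omega_j$. By (5.5), $Y_{j+1}\ge c_2Y_je^{Y_j}$ for a constant $c_2>0$. By (5.3), $Y_2\ge\max\{1/c_2,\operatorname{tow}(2)\}$ when $\zeta$ is small. Thus $Y_j\ge\operatorname{tow}(j)$. Finally, Lemma 4.4(i) gives $N_j\ge cY_j/\pi_{k_j}\ge Y_j$. □

It remains to exclude an exact hit of the hyperplane $q=0$.

**Lemma 5.3.** *For each $\xi\in[0,\xi_0]$ there is a Lebesgue null set $Z_\xi$ with the following property. If a run starts in $U\setminus Z_\xi$ and $\tau_k$ is rational for all $k\ge1$, then $q_k\ne0$ for all $k\ge1$.*

*Proof.* Fix $\tau>0$ and $\lambda\in(0,1]$. Let $T_{\tau,\lambda}(x)=x+\lambda d_\tau(x)$, where $d_\tau(x)$ is the direction of Step 1. By (3.2) and Brouwer's theorem, this map is onto.

The zeros of $\Phi_\tau$ form a closed discrete set, by Lemma 2.1(iv). On the connected complement of this set, $T_{\tau,\lambda}$ is real analytic. By Sard's theorem its Jacobian determinant is not identically zero, so it vanishes only on a null set. Consequently, preimages of null sets under $T_{\tau,\lambda}$ are null. The same holds for the map $x^0\mapsto x^1$ on $U$, by Lemma 4.3.

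There are only countably many finite compositions of this first map with maps $T_{\tau,\lambda}$ having $\tau\in\mathbb Q$ and $\lambda\in\{1,\rho,\rho^2,\dots\}$. Let $Z_\xi$ be the union of the preimages of $\{q=0\}$ under them. □

The proof works equally for any prescribed countable set of values of $\tau$.

**Theorem 5.1.** *Let $\theta=1$, assume (4.1), and let $F(x)=M_\xi x$ with $0\le\xi\le\xi_0$. For almost every $x^0\in U$, every consistent run with rational $\tau_1,\tau_2,\dots$ has the following properties.*

*(i) If $\xi=0$, the run converges to the unique solution $0$, and*
$$\|x^k\|\ge c\,\eta^{\log^*k}\qquad\text{for all }k\ge1 .$$

*(ii) If $\xi>0$, so that $M_\xi$ is a $P$-matrix, the run needs at least $\operatorname{tow}(j^*)$ iterations to reach $\|\Phi(x^k)\|\le\sqrt\xi$, where*
$$j^*\ge\frac{\ln(1/\xi)}{2\ln(1/\eta)}-C .$$

*The constants $c$ and $C$ do not depend on $\xi$, $x^0$ or the run.*

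*Proof.* Fix $\zeta$. By Lemmas 5.2 and 5.3, $N_j\ge\operatorname{tow}(j)$ for $2\le j\le j^*$.

(i) Convergence was shown in Theorem 4.1. In stages 1 and 2 we have $\|x^k\|\ge c$. If $k$ lies in stage $j+1\ge3$, then $k\ge\operatorname{tow}(j)$, so $j\le\log^*k$. Lemma 4.4 gives $\|x^k\|\ge c\,\eta^j$.

(ii) For $k\le k_{j^*+1}$, Lemmas 4.3 and 4.4 give $\|\Phi(x^k)\|\ge b_{j^*+1}\ge\eta^{j^*}\zeta^4/6>\sqrt\xi$. Also $k_{j^*+1}\ge N_{j^*}$. The estimate for $j^*$ follows from its definition. □

In case (ii), every matrix in $\partial_C\Phi(0)$ is nonsingular, so infinite runs eventually converge quadratically. For $\xi=2^{-B}$ the data have $O(B)$ bits, yet the number of rejected fast steps is at least a tower of height proportional to $B$.

## 6 Conclusion

For $\theta=1$, replacing nonsingularity by an error bound in the rate theorem of [1] leaves no elementary bound on the iteration count, even for a $P_0$-matrix problem with a unique solution. With the constants used in [1], where $\eta=0.9$ and $p\approx6.58$, the problem $F(x)=M_0x$ behaves as follows.

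| Variant of Algorithm 3.1 | Starting points | Error after $k$ iterations |
|---|---|---|
| $\theta<1$ | all | R-linear decay |
| $\theta=1$, largest $\tau$ in (H), (C) dropped | all in $U$ | $\asymp k^{-1/(p-1)}$, with $1/(p-1)\approx0.18$ |
| $\theta=1$, (H) and (C), rational updates | almost all in $U$ | at least $c\cdot0.9^{\log^*k}$ |

The passage from a power to a tower is caused by the consistency requirement (C), which by Theorem 3.1(iii) is not needed for quadratic convergence.

The lower bounds concern exact arithmetic, and the set $U$ is obtained from an existence argument. We have not proved an upper bound matching Theorem 5.1. Condition (4.1) excludes $\rho\le1/2$, and our matrices are not positive semidefinite. Whether similar behaviour occurs for such $\rho$, or for monotone problems, is not settled here.
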